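\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\tpr}{\mathrm{TPR}}
\newcommand{\fpr}{\mathrm{FPR}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ptp}{p_{\mathrm{TP}}}
\newcommand{\cfp}{c_{\mathrm{FP}}}
\newcommand{\brtheta}{\theta^{br}}
\newcommand{\brpi}{\pi^{br}}
\newcommand{\calA}{\mathcal{A}}
\renewcommand{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof that Near-Realizability Yields\\ Near-Optimal Qualification Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an institution retrains its classifier and individuals respond by deciding whether to become qualified, the qualification rate evolves over time. Liu, Wilson, Haghtalab, Kalai, Borgs and Chayes showed that if a nearly perfect classifier is available and the initial rate is not extreme, then the limiting rate is nearly optimal. We give a shorter proof with the same hypotheses and the same bound. Once the institution's objective is written as a classification error, one chain of inequalities replaces the original case analysis. The argument bounds every iterate, and it carries over to several groups and unequal payoffs. Two small examples show that the bound is attained and that the iterates need not converge.
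\end{abstract}

\section{Introduction}

A rule for hiring or admissions determines how much a candidate gains by becoming qualified. The candidates' choices in turn determine which rule serves the institution best. Building on \citet{coate93}, \citet{liu20} modeled this feedback as a dynamical system and asked when it leads to good long-term outcomes.

Their main general guarantee, Theorem~3.2 of their paper, concerns \emph{near-realizability}: some available rule has false positive and false negative rates at most $\epsilon$. If the qualification rate starts in $[s,1-s]$, then under a condition on the cost distribution $G$, its limit is at least $G(w(1-\epsilon/s))$. Here $w$ is the reward for acceptance, and $G(w)$ is the rate that a perfect rule would induce.

We reprove this theorem in Section~\ref{sec:main} by describing both sides in terms of mistakes. The institution minimizes a \emph{weighted average} of the two error rates, while individuals respond to their \emph{sum}. If both weights are at least $s$ and the average is at most $\epsilon$, then the sum is at most $\epsilon/s$. This is the only estimate on the classifier that the theorem needs.

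\paragraph{Scope of the guarantee}
Section~\ref{sec:limits} shows that the bound cannot be improved. It also shows that the hypotheses do not force convergence, so the original statement has to be read as a bound on the limit when there is one. Our proof bounds the whole trajectory either way, and does not use these examples.

\paragraph{Related work}
The theorem, and the strategy of keeping the dynamics inside $[s,1-s]$, are due to \citet{liu20}. The facts about classification error that we use are standard \citep{elkan01,drummond06,smola26}. Section~\ref{sec:related} gives detailed credit and compares the two proofs.

\section{A Model of Assessment and Investment}\label{sec:model}

We recall the model of \citet{liu20} for a single group, which is the setting of their theorem.

\subsection{Notation}
An individual has a qualification $Y\in\{0,1\}$ and features $X$ in an arbitrary space. The distribution of $X$ given $Y$ is fixed, while the \emph{qualification rate} $\pi=\Pr(Y=1)$ varies. Each $\theta$ in a set $\Theta$ specifies an \emph{assessment rule} $\hat Y_\theta\in\{0,1\}$, a function of $X$. Its true positive, false positive and false negative rates are
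\[
\tpr(\theta)=\Pr(\hat Y_\theta=1\mid Y=1),\quad
\fpr(\theta)=\Pr(\hat Y_\theta=1\mid Y=0),\quad
\fnr(\theta)=1-\tpr(\theta).
\]
None of these depends on $\pi$.

\subsection{Model Description}

\paragraph{Individuals}
Acceptance pays $w>0$, and becoming qualified has a positive random cost with cumulative distribution function $G$. Individuals invest when their cost is below the expected gain $w(\tpr(\theta)-\fpr(\theta))$. The rule $\theta$ thus induces the qualification rate
\begin{equation}\label{eq:individual}
\brpi(\theta)=G\bigl(w(1-\fnr(\theta)-\fpr(\theta))\bigr).
\end{equation}

\paragraph{Institution}
A true positive earns $\ptp>0$ and a false positive costs $\cfp>0$. Facing the rate $\pi$, the institution chooses a rule $\brtheta(\pi)\in\Theta$ that maximizes
\begin{equation}\label{eq:utility}
U_\pi(\theta)=\ptp\,\pi\,\tpr(\theta)-\cfp\,(1-\pi)\,\fpr(\theta).
\end{equation}
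The model assumes that a maximizer exists and that ties are broken in some fixed way.

\paragraph{Dynamics}
The two responses alternate, so that $\pi(t+1)=\Phi(\pi(t))$ with $\Phi=\brpi\circ\brtheta$. An \emph{equilibrium} is a fixed point of $\Phi$.

\section{Qualification Rates under Near-Realizability}\label{sec:main}

The following theorem has exactly the hypotheses of \citet[Theorem~3.2]{liu20}. Its last sentence is their conclusion.

\begin{theorem}[Near-realizability]\label{thm:main}
Consider a single group with $\ptp=\cfp=1$, and fix $\epsilon\in(0,1)$ and $s\in(0,1/2)$. Suppose that $G$ is $L_G$-Lipschitz with
\[
s+\frac{L_G w\epsilon}{s}\le G(w)\le 1-s,
\]
and that some $\theta_0\in\Theta$ has $\tpr(\theta_0)\ge1-\epsilon$ and $\fpr(\theta_0)\le\epsilon$. If $\pi(0)\in[s,1-s]$, then
\[
G(w(1-\epsilon/s))\le\pi(t)\le G(w)\qquad\text{for all } t\ge1.
\]
In particular, the limit $\pi^*=\lim_{t\to\infty}\pi(t)$, whenever it exists, satisfies $\pi^*\ge G(w(1-\epsilon/s))$.
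\end{theorem}

\begin{proof}
Let $\pi\in[s,1-s]$ and $\theta^*=\brtheta(\pi)$. By \eqref{eq:utility}, $U_\pi(\theta)=\pi-\err_\pi(\theta)$, where
\[
\err_\pi(\theta)=\pi\,\fnr(\theta)+(1-\pi)\,\fpr(\theta).
\]
So $\theta^*$ minimizes $\err_\pi$. Since both weights $\pi$ and $1-\pi$ are at least $s$,
\begin{equation}\label{eq:key}
s\bigl(\fnr(\theta^*)+\fpr(\theta^*)\bigr)\;\le\;\err_\pi(\theta^*)\;\le\;\err_\pi(\theta_0)\;\le\;\epsilon.
\end{equation}
Insert this in \eqref{eq:individual}. As $G$ is nondecreasing and $L_G$-Lipschitz,
\begin{equation}\label{eq:invariant}
s\;\le\;G(w)-\frac{L_Gw\epsilon}{s}\;\le\;G(w(1-\epsilon/s))\;\le\;\Phi(\pi)\;\le\;G(w)\;\le\;1-s.
\end{equation}
Thus $\Phi(\pi)$ obeys the claimed bounds and lies in $[s,1-s]$ again. The theorem follows by induction on $t$.
\end{proof}

The first inequality in \eqref{eq:key} only needs a lower bound on the weight that the institution gives to each kind of mistake. It therefore also applies when payoffs are unequal and one rule serves several groups. In that version of the model, each group $a$ in a finite set $\calA$ has a population share $n_a>0$ and its own rates $\pi_a$, $\tpr_a$, $\fpr_a$ and $\fnr_a$. The institution maximizes the $n_a$-weighted average of the utilities \eqref{eq:utility}, and each group responds to its own error rates through \eqref{eq:individual}.

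\begin{proposition}[Several groups and unequal payoffs]\label{prop:groups}
Fix $\epsilon\in(0,1)$ and $s\in(0,1/2)$, and put
\[
\delta_a=\frac{\max(\ptp,\cfp)}{\min(\ptp,\cfp)}\cdot\frac{\epsilon}{n_a s}.
\]
Suppose that $G$ is $L_G$-Lipschitz with $s+L_Gw\delta_a\le G(w)\le1-s$ for all $a$, and that some $\theta_0\in\Theta$ has $\fnr_a(\theta_0)\le\epsilon$ and $\fpr_a(\theta_0)\le\epsilon$ for all $a$. If $\pi(0)\in[s,1-s]^{\calA}$, then $G(w(1-\delta_a))\le\pi_a(t)\le G(w)$ for all $a$ and all $t\ge1$.
\end{proposition}

The proof, given in Appendix~\ref{app:groups}, repeats \eqref{eq:key} and \eqref{eq:invariant} with the new weights.

\section{Tightness and Limit Cycles}\label{sec:limits}

We now check that the short proof loses nothing. Both examples below have one group, $\ptp=\cfp=1$, and costs uniform on $[0,1]$, so that $L_G=1$. The feature is a score $X\in\{1,2,3\}$. The rules are the thresholds $\hat Y_\theta=\mathbf{1}\{X>\theta\}$ for $\theta\in\{0,1,2,3\}$, and ties go to the higher threshold.

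\begin{proposition}[The bound is attained]\label{prop:tight}
For every pair $(\epsilon,s)$ for which the hypotheses of Theorem~\ref{thm:main} can be met, there is an instance meeting them in which $\pi^*=s$ is an equilibrium and $\pi^*=G(w(1-\epsilon/s))$.
\end{proposition}

\citet{liu20} write $\pi^*$ as a limit and describe their theorem as a statement about reachable equilibria. Their proof does not address convergence. The next proposition shows that convergence cannot be added to the conclusion.

\begin{proposition}[A limit cycle under near-realizability]\label{prop:cycle}
There is an instance meeting the hypotheses of Theorem~\ref{thm:main}, with $\epsilon=1/20$ and $s=1/4$, in which every trajectory starting in $[s,1-s]$ alternates between $51/80$ and $54/80$ from time $1$ onward.
\end{proposition}

The mechanism is that a high qualification rate makes the institution lenient. Leniency weakens the incentive to invest, and the resulting drop makes the institution strict again. The computations for both propositions are in Appendix~\ref{app:examples}.

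\section{Related Work}\label{sec:related}

The only earlier proof of the theorem that we know of is in \citet[Appendix~A]{liu20}. It compares $\theta^*$ with the nearly perfect rule and rearranges the result into
\[
\tpr(\theta^*)-\fpr(\theta^*)\ge\frac{\pi-\epsilon-(2\pi-1)\fpr(\theta^*)}{\pi}.
\]
The coefficient of $\fpr(\theta^*)$ on the right changes sign at $\pi=1/2$, so the argument splits in two. Below $1/2$ that term is dropped. Above $1/2$ a second estimate, $\fpr(\theta^*)\le\epsilon/(1-\pi)$, is derived and substituted back. We keep their comparison with $\theta_0$ and their invariance step \eqref{eq:invariant}. The rearrangement, the two cases, the second estimate and the substitution are all replaced by \eqref{eq:key}, which treats the two kinds of mistake symmetrically.

The ingredients of \eqref{eq:key} are not new. Passing between benefits and costs by a change of baseline is routine in cost-sensitive learning \citep{elkan01}. Viewing a classifier's error as a linear function of the class proportion is the basis of the cost curves of \citet{drummond06}. The elementary inequality $\err_\pi\ge\min(\pi,1-\pi)(\fnr+\fpr)$ appears, for example, in the proof of Corollary~D.1 of \citet{smola26}, where it bounds the error of a fair classifier in a static setting. Our contribution is to notice that it supplies the whole estimate needed for the dynamic theorem.

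Failure to converge is also familiar in neighboring settings. \citet{liu20} find cycles for two heterogeneous groups and in non-realizable simulations. \citet{zhang20} observe oscillating qualification rates in a Markov model. \citet{perdomo20} give conditions under which repeated retraining converges, with counterexamples when they fail, and \citet{somerstep24} apply those conditions to the Coate--Loury model with low wages. Proposition~\ref{prop:cycle} adds an explicit cycle for one group within the hypotheses of Theorem~\ref{thm:main}.

\section{Discussion and Future Work}

This note establishes three points.
\begin{enumerate}
\item The near-realizability theorem of \citet{liu20} follows from one comparison of classification errors and an induction, with no case analysis.
\item The same argument covers several groups and unequal payoffs.
\item For a single group the bound is best possible, and it holds along trajectories that never converge.
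\end{enumerate}

The original proof was already elementary, and what we gain is a direct explanation of the factor $1/s$: it is the reciprocal of the least weight that the institution can place on either kind of mistake. Like the original, our argument assumes that error rates are known exactly and says nothing about initial rates outside $[s,1-s]$. We have not optimized the constants in Proposition~\ref{prop:groups}. Finding their best values, especially for a small group, is a natural next question.

\appendix

\section{Proof of Proposition~\ref{prop:groups}}\label{app:groups}

Let $\pi\in[s,1-s]^{\calA}$. The institution's utility is $\ptp\sum_a n_a\pi_a-R_\pi(\theta)$, where
\[
R_\pi(\theta)=\sum_{a\in\calA}n_a\bigl(\ptp\,\pi_a\fnr_a(\theta)+\cfp\,(1-\pi_a)\fpr_a(\theta)\bigr).
\]
Its best response $\theta^*$ therefore minimizes $R_\pi$. All terms of the sum are nonnegative and $\sum_a n_a=1$, so for each $a$,
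\[
\min(\ptp,\cfp)\,n_a s\,\bigl(\fnr_a(\theta^*)+\fpr_a(\theta^*)\bigr)\le R_\pi(\theta^*)\le R_\pi(\theta_0)\le\max(\ptp,\cfp)\,\epsilon.
\]
Hence $\fnr_a(\theta^*)+\fpr_a(\theta^*)\le\delta_a$, and the next qualification rate $\Phi_a(\pi)$ of group $a$ satisfies
\[
s\le G(w)-L_Gw\delta_a\le G(w(1-\delta_a))\le\Phi_a(\pi)\le G(w)\le1-s.
\]
Induction on $t$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:limits}}\label{app:examples}

We write $f_y$ for the vector $\bigl(\Pr(X=x\mid Y=y)\bigr)_{x=1,2,3}$.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\delta=\epsilon/s$. In any instance meeting the hypotheses, $G(0)=0$ gives $G(w)\le L_Gw$. It follows that $G(w)\ge s+\delta G(w)$, that is, $(1-\delta)G(w)\ge s$. Therefore $\delta<1$ and $s/(1-\delta)\le1-s$.

Now take uniform costs, $w=s/(1-\delta)$, and
\[
f_1=(\epsilon,\ \delta-\epsilon,\ 1-\delta),\qquad f_0=(1-\epsilon,\ \epsilon,\ 0).
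\]
Then $G(w)=w=s+w\delta\le1-s$, and threshold $1$ has $\fnr=\fpr=\epsilon$, so the hypotheses hold. At $\pi=s$, the thresholds $0,1,2,3$ have errors $1-s$, $\epsilon$, $\epsilon$ and $s$ respectively. Since $\epsilon<s<1-s$ and ties go to the higher threshold, the institution chooses threshold $2$. This rule has $\fnr=\delta$ and $\fpr=0$, so $\Phi(s)=G(w(1-\delta))=s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Take uniform costs, $w=3/4$, and
\[
f_1=\tfrac1{20}(0,\ 1,\ 19),\qquad f_0=\tfrac1{20}(17,\ 2,\ 1).
\]
Threshold $2$ has $\fnr=\fpr=1/20$, and $s+L_Gw\epsilon/s=2/5\le G(w)=3/4=1-s$, so the hypotheses hold. Threshold $1$ has $\fnr=0$ and $\fpr=3/20$.

At the rate $\pi$, the thresholds $0,1,2,3$ have errors $1-\pi$, $3(1-\pi)/20$, $1/20$ and $\pi$ respectively. On $[1/4,3/4]$ the institution therefore chooses threshold $2$ if $\pi\le2/3$ and threshold $1$ otherwise. By \eqref{eq:individual},
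\[
\Phi(\pi)=
\begin{cases}
\frac34\cdot\frac{18}{20}=\frac{54}{80} & \text{if } 1/4\le\pi\le2/3,\\[4pt]
\frac34\cdot\frac{17}{20}=\frac{51}{80} & \text{if } 2/3<\pi\le3/4.
\end{cases}
\]
Since $1/4<51/80<2/3<54/80<3/4$, the map $\Phi$ exchanges these two values.
\end{proof}

\end{document}
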